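# Minimax Rates of Unsupervised Data Sharing for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free transitions are cheap, and Hu et al. (2023) proved that they tighten the guarantees of offline reinforcement learning (RL) in linear Markov decision processes (MDPs). We determine how much they can help. Under the feature coverage condition of that paper, we reduce the dynamics error by a factor of the dimension $d$ and the reward error by a factor $\sqrt d$. We prove that both new terms are minimax optimal up to logarithms. In particular, the factor $(1-\gamma)^{-2}$ in the dynamics error is unavoidable. We then show that single-policy concentrability lowers this factor to $(1-\gamma)^{-3/2}$ with the same $\sqrt d$ dependence, which gives the optimal sample complexity for every accuracy $\epsilon\le1$. To our knowledge, this second rate is new for linear MDPs even when all data are labeled.

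## 1 Introduction

Offline RL learns a policy from logged transitions. Often only a few of these carry a reward label, and the rest reveal only the dynamics. Hu et al. (2023) studied this problem in $d$-dimensional linear MDPs with effective horizon $H=1/(1-\gamma)$. Suppose there are $N_0$ labeled and $N_1$ unlabeled transitions, with feature coverage coefficients $C_0$ and $C_1$. Put $n_0=N_0C_0$ and $n=N_0C_0+N_1C_1$. Their main theorem bounds the suboptimality of their Provable Data Sharing (PDS) algorithm by

$$\tilde O\Big(H\sqrt{d^2/n_0}+H^2\sqrt{d^3/n}\Big).\tag{1}$$

For fully labeled data, other methods improve the dependence on $d$ (Zanette et al., 2021; Xie et al., 2021; Neu & Okolo, 2024). In tabular MDPs the optimal power of the horizon is $H^{3/2}$ (Li et al., 2024). The variance-aware methods that improve the horizon dependence in linear MDPs, however, need data that cover every direction of the feature space (Yin et al., 2022; Xiong et al., 2023). This leaves the following question.

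> *When the data cover only an optimal policy, what is the smallest error attainable from a given number of labeled and unlabeled transitions?*

The answer depends on the notion of coverage, and we give it for both standard notions.

**Feature coverage.** Under the coverage condition behind (1), the minimax error is

$$\tilde\Theta\Big(H\sqrt{d/n_0}+H^2\sqrt{d/n}\Big)$$

whenever this is below the trivial value $H$. It is attained by solving polynomially many convex programs (Theorems 4.2 and 4.4).

**Density coverage.** Under single-policy concentrability, with corresponding effective sizes $m_0$ and $m$, the minimax error is

$$\tilde\Theta\Big(H\sqrt{d/m_0}+H^{3/2}\sqrt{d/m}\Big)$$

whenever $m\ge dH^3$ (Theorems 4.3 and 4.4). If near ties between actions are rare, this holds in the whole nontrivial range $m\ge dH$. This upper bound is our main technical contribution. It needs no uniform coverage and does not depend on the number of states.

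## 2 Related Work

**Offline Reinforcement Learning.** PDS is built on the pointwise pessimism of Jin et al. (2021). Pessimism at the initial state gives a $\sqrt d$ dependence for finite horizons (Zanette et al., 2021). For labeled i.i.d. data, the information-theoretic method of Xie et al. (2021) has a bound of the form $H^2\sqrt{\text{complexity}/n}$. For discounted linear MDPs, Hong & Tewari (2024) and Neu & Okolo (2024) give efficient algorithms. The latter obtain $\tilde O(H^2d/(C\sqrt N))$ from $N$ labeled samples, and need only a first-moment version of the coverage $C$. Our Algorithm 1 adapts the actor-critic of Zanette et al. Its added ingredient is an analysis that needs value constraints only at observed states.

The rate $H^{3/2}$ under single-policy concentrability is known for tabular MDPs (Rashidinejad et al., 2021, for the lower bound; Li et al., 2024). Wang et al. (2024) obtain variance-dependent bounds by maximum likelihood. They pay for the entropy of the model class, which for linear MDPs grows with the number of states. Duan et al. (2020) found an $H^2$ rate for off-policy evaluation with linear features. Our lower bound concerns policy optimization and captures $d$ and $H$ jointly.

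**Offline Data Sharing.** Yu et al. (2022) assign zero reward to unlabeled data, while Hu et al. (2023) use a reward confidence set, which we keep. Later work treats kernel models (Lai et al., 2024), or assumes that the pooled data cover all policies (Zhu et al., 2025). We know of no earlier minimax characterization of the problem.

**Variance-Adaptive Estimation.** Our confidence sets use testing by betting (Waudby-Smith & Ramdas, 2024), which Li et al. (2025) applied to regression. Our bets also depend on the conditional variance, so that the guarantee survives distribution shift. Confidence sets defined by families of tests appear in Zhang et al. (2021) and Zanette & Wainwright (2022). We also use the total variance argument (Azar et al., 2013) and maximum-entropy feature matching (Ziebart et al., 2008). Liu et al. (2026) minimize a penalized worst-case regret over a confidence set for $Q^*$, and Algorithm 2 has the same general form.

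## 3 Preliminaries

### 3.1 Linear MDPs and Suboptimality

The state space $\mathcal S$ is standard Borel, and the action set $\mathcal A$ is finite with $|\mathcal A|\ge2$. Rewards are scaled to lie in $[0,1]$.

**Definition 3.1 (Linear MDP).** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$,

$$P(\cdot\mid s,a)=\langle\phi(s,a),\mu(\cdot)\rangle,\qquad r(s,a)=\phi(s,a)^\top\theta^*.$$

Here $\|\theta^*\|\le\sqrt d$, and $\mu V:=\int V\,d\mu$ satisfies $\|\mu V\|\le\sqrt d\,\|V\|_\infty$.

The normalization of Hu et al., $\int\|\mu(s)\|ds\le\sqrt d$, implies the last condition. Write

$$PV=\phi^\top\mu V,\qquad \mathbb BV=r+\gamma PV,\qquad \mathbb VV=P(V^2)-(PV)^2,\qquad q(s,\pi)=\sum_a\pi(a|s)q(s,a).$$

For a known initial distribution $\rho$, let $\rho V=\int V\,d\rho$ and $\mathrm{SubOpt}(\pi)=\rho V^*-\rho V^\pi$.

Fix any optimal policy $\pi^*$. Let $\omega=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t,a_t)$ be its occupancy measure from $\rho$, and let $\mathbb E_*$ denote expectation over $(s,a)\sim\omega$. For bounded $V$, telescoping gives

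$$(1-\gamma)\rho V=\mathbb E_*[V(s)-\gamma PV(s,a)],\qquad(1-\gamma)\rho V^*=\mathbb E_*r.\tag{2}$$

### 3.2 Labeled and Unlabeled Data

We observe $N=N_0+N_1$ transitions $(s_i,a_i,s_i')$ and write $\phi_i=\phi(s_i,a_i)$. The labeled and unlabeled indices form fixed sets $I_0$ and $I_1$. The pair $(s_i,a_i)$ may depend on all earlier data. Given that pair and the earlier data, $s_i'\sim P(\cdot\mid s_i,a_i)$, and for $i\in I_0$ the label $r_i\in[0,1]$ has mean $r(s_i,a_i)$. Let $\nu_i$ be the conditional law of $(s_i,a_i)$ given the earlier state-action pairs.

**Definition 3.2 (Coverage).** Dataset $j\in\{0,1\}$ has *feature coverage* $C_j$ and *density coverage* $D_j$ if, respectively,

$$\sum_{i\in I_j}\phi_i\phi_i^\top\succeq N_jC_j\,\mathbb E_*[\phi\phi^\top],\qquad\sum_{i\in I_j}\nu_i\ge N_jD_j\,\omega .$$

We set $n_0=N_0C_0$, $n=n_0+N_1C_1$, $m_0=N_0D_0$ and $m=m_0+N_1D_1$.

Hu et al. require feature coverage from every initial state, which implies our condition for every $\rho$. For i.i.d. data, $1/D_j$ is the usual single-policy concentrability coefficient. Comparing total masses gives $m\le N$. Since $\phi^\top\mu(\mathcal S)\equiv1$, we also have $n\le N$.

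### 3.3 Estimators and Function Classes

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $c_0$. Put

$$L=\log\frac{4dHN\log(4|\mathcal A|)}{\delta},\qquad\iota=c_0dL,\qquad K=H\sqrt d,\qquad R=3KN^2\log|\mathcal A|.$$

Let $\Lambda_0=I+\sum_{i\in I_0}\phi_i\phi_i^\top$ and $\Lambda=I+\sum_{i\le N}\phi_i\phi_i^\top$. Feature coverage gives, for all $w\in\mathbb R^d$,

$$\mathbb E_*|\phi^\top w|\le\min\big\{\|w\|_{\Lambda_0}/\sqrt{n_0},\ \|w\|_\Lambda/\sqrt n\big\}.\tag{3}$$

The ridge estimates and the reward confidence set are

$$\hat\theta=\Lambda_0^{-1}\sum_{i\in I_0}\phi_ir_i,\qquad\hat\mu V=\Lambda^{-1}\sum_{i\le N}\phi_iV(s_i'),\qquad\Theta=\{\theta:\|\theta\|\le\sqrt d,\ \|\theta-\hat\theta\|_{\Lambda_0}\le\sqrt\iota\}.$$

Let $\pi_x(a|s)\propto\exp(\phi(s,a)^\top x)$, and let $\mathrm{clip}$ be the projection onto $[0,H]$. We use three classes:

$$\begin{aligned}
\Pi&=\{\pi_x:\|x\|\le R\},\\
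\mathcal L&=\{\phi^\top w:\|w\|\le K,\ 0\le\phi^\top w\le H\text{ everywhere}\},\\
\mathcal V&=\big\{s\mapsto\mathrm{clip}\big(\max_a\phi(s,a)^\top w+\phi(s,\pi)^\top w'\big):\|w\|,\|w'\|\le2K,\ \pi\in\Pi\big\}.
\end{aligned}$$

For any $V:\mathcal S\to[0,H]$, the functions $PV$, $P(V^2)/H$ and $\mathbb BV$ belong to $\mathcal L$. Consequently $\mathcal V$ contains $V^*$ and every $V^\pi$ with $\pi\in\Pi$.

## 4 Minimax-Optimal Data Sharing

We give one algorithm for each notion of coverage. Neither needs to know the coverage coefficients.

### 4.1 Confidence Sets and Algorithms

Least squares treats every next-state value as if its variance were $H^2$. To do better, we test a candidate $p$ for $PV$ by betting against it. Let $\mathcal F$ consist of the functions

$$f=\frac{p'-p}{4\big(1+(Hp''-p'^2)_++H|p'-p|\big)},\qquad p,p',p''\in\mathcal L .$$

Each satisfies $|f|\le1/(4H)$. For $V:\mathcal S\to[0,H]$, define

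$$S(f,V,p)=\sum_{i\le N}\log\Big(1+f(s_i,a_i)\big(V(s_i')-p(s_i,a_i)\big)\Big),\qquad\mathcal K(V)=\Big\{p\in\mathcal L:\sup_{f\in\mathcal F}S(f,V,p)\le\iota\Big\}.$$

These sets use no reward labels.

**Lemma 4.1.** There is an event $\mathcal E$ of probability at least $1-\delta$, which does not depend on $\rho$ or $\pi^*$, on which the following hold for all $V\in\mathcal V$.

(a) $\theta^*\in\Theta$ and $\|\hat\mu V-\mu V\|_\Lambda\le H\sqrt\iota$.

(b) Every $\theta\in\Theta$ with $0\le\phi^\top\theta\le1$ satisfies $\mathbb E_*|\phi^\top\theta-r|\le\varepsilon_r:=\sqrt{10\iota/\max\{n_0,m_0\}}$.

(c) $PV\in\mathcal K(V)$. For every $p\in\mathcal K(V)$, the error $y=\mathbb E_*|p-PV|$ satisfies

$$y^2\le\frac{26\iota}{m}\big(1+\mathbb E_*\mathbb VV+Hy\big).$$

*Proof.* See Appendix C. ∎

The variance in (c) is averaged under the optimal policy. The variance under the data distribution may be much larger.

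The first algorithm uses only part (a).

> **Algorithm 1 (Actor-critic data sharing).** Set $T=\lceil2N\log|\mathcal A|\rceil$, $\eta=K^{-1}\sqrt{2\log|\mathcal A|/T}$ and $x_1=0$. For $t=1,\dots,T$:
>
> 1. Let $\pi_t=\pi_{x_t}$, and write $V_{t,w}(s)=\phi(s,\pi_t)^\top w$.
> 2. Let $(\theta_t,w_t)$ minimize $\rho V_{t,w}$ subject to
>    - $\theta\in\Theta$ and $\|w\|\le K$,
>    - $\|w-\theta-\gamma\hat\mu V_{t,w}\|_\Lambda\le H\sqrt\iota$,
>    - $0\le V_{t,w}\le H$ at $s_1',\dots,s_N'$ and $\rho$-almost everywhere.
> 3. Set $x_{t+1}=x_t+\eta w_t$.
>
> Return the policy $\pi_t$ with the largest value of $\rho V_{t,w_t}$.

For a single initial state, Step 2 is a second-order cone program with $2d$ variables and $O(N)$ constraints.

Reaching $H^{3/2}$ requires another idea. The total variance argument controls the variance of a value function along the occupancy of *its own* policy. The covered policy $\pi^*$, however, may break ties in an arbitrarily complicated way, so we cannot expect to search over a class that contains it. We therefore split $V^\pi$ into $V^*$ and $V^*-V^\pi$. The first part is greedy, and the total variance argument applies to it. The second part is nonnegative, so its variance is at most $H$ times its mean. Evaluating this part with a slightly smaller discount produces a negative term that cancels that mean.

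For $U\in\mathcal L$, let $V_U(s)=\max_aU(s,a)$ and $g_U(s,a)=V_U(s)-U(s,a)\ge0$.

> **Algorithm 2 (Gap-minimizing data sharing).** Set $T_0=\lceil H\log(2N)\rceil$, $\kappa=1/(2T_0)$ and $\tilde\gamma=(1-\kappa)\gamma$.
>
> 1. Let $\mathcal U$ be the set of $U\in\mathcal L$ of the form $U=\phi^\top\theta+\gamma p$, where $\theta\in\Theta$, $0\le\phi^\top\theta\le1$ and $p\in\mathcal K(V_U)$.
> 2. For $\pi\in\Pi$ and $U\in\mathcal U$, let $\mathcal W(\pi,U)$ be the set of $W:\mathcal S\to[0,H]$ of the form $W(s)=g_U(s,\pi)+\tilde\gamma q(s,\pi)$, where $q\in\mathcal K(W)$.
> 3. Return $\hat\pi\in\Pi$ that minimizes, to within $1/N$,
> $$\mathrm{Score}(\pi)=\sup\{\rho W-3\rho V_U:\ U\in\mathcal U,\ W\in\mathcal W(\pi,U)\}.$$

All the functions $V_U$ and $W$ above lie in $\mathcal V$. On $\mathcal E$, the feasible sets of both algorithms are nonempty. If one is empty, the output is arbitrary. We do not claim an efficient implementation of Algorithm 2.

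### 4.2 Theoretical Analysis

**Theorem 4.2 (Upper bound under feature coverage).** With probability at least $1-\delta$, the output of Algorithm 1 satisfies

$$\mathrm{SubOpt}(\hat\pi)\le2H\sqrt{\frac{\iota}{N_0C_0}}+4H^2\sqrt{\frac{\iota}{N_0C_0+N_1C_1}}.$$

*Proof.* See Appendix A. ∎

Since $\iota=\tilde O(d)$, this improves the two terms of (1) by $\sqrt d$ and $d$. The output depends on $\rho$. The same is true of the pessimistic reward in PDS, which minimizes an estimated value and so depends on where that value is read. Because $\mathcal E$ does not depend on $\rho$, the bound holds simultaneously for the runs from all initial states.

Call a state $s$ a *near tie* if two actions with different feature vectors both satisfy $Q^*(s,a)\ge V^*(s)-1/N$. Let $\tau$ be the probability of a near tie under $\omega$.

**Theorem 4.3 (Upper bound under density coverage).** There is an absolute constant $c$ such that, with probability at least $1-\delta$, the output of Algorithm 2 satisfies

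$$\mathrm{SubOpt}(\hat\pi)\le c\left(H\sqrt{\frac{\iota}{\max\{n_0,m_0\}}}+H^{3/2}\sqrt{\frac\iota m}+\min\Big\{\frac{H^3\iota L}{m},\ H^2\sqrt{\frac{\tau\iota}{m}}\Big\}\right).$$

*Proof.* See Appendix B. ∎

Up to logarithms, the last term is dominated by the second if $m\ge dH^3$ or if $\tau\le1/H$. Hence, with no condition on ties, any accuracy $\epsilon\le1$ is reached with

$$m_0=\tilde O(dH^2/\epsilon^2)\qquad\text{and}\qquad m=\tilde O(dH^3/\epsilon^2).$$

**Theorem 4.4 (Lower bounds).** Let $d\ge12$, $\gamma\ge1/2$ and $C_0,C_1\in(0,1/10]$. Suppose $N_0C_0\ge d$, and either $N_1=0$ or $N_1C_1\ge d$. There is an absolute constant $c>0$ such that the following hold for every learner that outputs a stationary policy.

(a) Some linear MDP, with data of feature coverage $C_0,C_1$, has

$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge c\Big(H\sqrt{d/n_0}+\min\big\{H,\ H^2\sqrt{d/n}\big\}\Big).$$

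The instance satisfies the normalization of Hu et al., and coverage holds from every initial state and at every time step.

(b) Some linear MDP with $\tau=0$, with independent data of density coverage $D_j=C_j$, has

$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge c\Big(H\sqrt{d/m_0}+\min\big\{H,\ H^{3/2}\sqrt{d/m}\big\}\Big).$$

*Proof.* See Appendix D. ∎

Hu et al. measure the benefit of sharing by a ratio of upper bounds. We can now compute the ratio of the optimal errors. Let $\mathfrak M(N_0,N_1)$ be the minimax expected suboptimality for given $d$, $\gamma$ and coverage coefficients, over linear MDPs with at most $2^d$ actions.

**Corollary 4.5.** Under the conditions of Theorem 4.4,

$$\frac{\mathfrak M(N_0,N_1)}{\mathfrak M(N_0,0)}=\begin{cases}\tilde\Theta\big(\sqrt{n_0/n}+(1-\gamma)\big)&\text{under feature coverage, if }n_0\ge dH^2,\\[2pt]\tilde\Theta\big(\sqrt{m_0/m}+\sqrt{1-\gamma}\big)&\text{under density coverage, if }m_0\ge dH^3.\end{cases}$$

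*Proof.* Apply Theorems 4.2 and 4.3 with $\delta=1/N$. The failure event adds at most $H/N$ to the expectation, which the reward term absorbs. Theorem 4.4 matches the resulting bounds for both numerator and denominator. ∎

**How much unlabeled data is useful?** Up to logarithms, the gain saturates at $n\approx H^2n_0$ under feature coverage and at $m\approx Hm_0$ under density coverage. The limiting ratio obtained from (1) is of order $(1-\gamma)/\sqrt d$, which suggests that sharing helps more in higher dimensions. For optimal learners, there is no such polynomial dependence on $d$.

## 5 Conclusion

We found the minimax error of unsupervised data sharing in linear MDPs under feature coverage, and the minimax sample complexity for $\epsilon\le1$ under density coverage. The reward errors agree, while the dynamics errors differ by a factor $\sqrt H$. Two questions remain open. One is whether the guarantee of Theorem 4.3 can be attained in polynomial time. The other is whether its last term is necessary when ties are frequent and $dH\ll m\ll dH^3$.

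## A Proof of Theorem 4.2

Work on $\mathcal E$. Write $Q_t=\phi^\top w_t$ and $V_t=V_{t,w_t}$. Let $\bar\theta$, $\bar w$, $\bar Q$ and $\tilde V$ be the averages of $\theta_t$, $w_t$, $Q_t$ and $V_t$ over $t$.

**Step 1: pessimism.** We have $\|x_t\|\le\eta TK\le R$, so $V^{\pi_t}\in\mathcal V$. By Lemma 4.1(a), the pair $(\theta^*,\theta^*+\gamma\mu V^{\pi_t})$ is feasible in round $t$. Hence $\rho V_t\le\rho V^{\pi_t}$, and

$$\rho V^{\hat\pi}\ge\max_t\rho V_t\ge\rho\tilde V.\tag{4}$$

**Step 2: the average value is nearly greedy.** Fix $s$. Since $|Q_t|\le K$, Jensen's inequality and Hoeffding's lemma give

$$V_t(s)\le\eta^{-1}\log\sum_a\pi_t(a|s)e^{\eta Q_t(s,a)}\le V_t(s)+\eta K^2/2.$$

Summed over $t$, the middle terms telescope to $\eta^{-1}\log\big(|\mathcal A|^{-1}\sum_ae^{\eta T\bar Q(s,a)}\big)$. This lies between $T\max_a\bar Q(s,a)-\eta^{-1}\log|\mathcal A|$ and $T\max_a\bar Q(s,a)$. Therefore

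$$0\le\max_a\bar Q(s,a)-\tilde V(s)\le\frac{\log|\mathcal A|}{\eta T}+\frac{\eta K^2}{2}\le\frac K{\sqrt N}.$$

Let $\bar V=\mathrm{clip}(\max_a\bar Q)\in\mathcal V$. At every $s_i'$, and $\rho$-almost everywhere, we have $\tilde V\in[0,H]$. At those states $|\bar V-\tilde V|\le K/\sqrt N$.

**Step 3: the Bellman residual.** The matrix $(\phi_i^\top\Lambda^{-1}\phi_j)_{i,j}$ has operator norm at most one, so $\|\hat\mu(\bar V-\tilde V)\|_\Lambda\le K\le H\sqrt\iota$. Averaging the critic's constraints gives $\|\bar w-\bar\theta-\gamma\hat\mu\tilde V\|_\Lambda\le H\sqrt\iota$ and $\bar\theta\in\Theta$. With Lemma 4.1(a) applied to $\bar V$, we obtain

$$\|\bar w-\bar\theta-\gamma\mu\bar V\|_\Lambda\le3H\sqrt\iota,\qquad\|\bar\theta-\theta^*\|_{\Lambda_0}\le2\sqrt\iota .$$

Now $\bar V(s)\ge\mathrm{clip}(\bar Q(s,a))$ and $\mathbb B\bar V\in[0,H]$. By (2) and (3),

$$(1-\gamma)(\rho V^*-\rho\bar V)=\mathbb E_*[\mathbb B\bar V(s,a)-\bar V(s)]\le\mathbb E_*|\mathbb B\bar V-\bar Q|\le2\sqrt{\iota/n_0}+3H\sqrt{\iota/n}.$$

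Finally, $\rho\bar V-\rho\tilde V\le K/\sqrt N\le H^2\sqrt{\iota/n}$. Combining these bounds with (4) proves the theorem. ∎

## B Proof of Theorem 4.3

Work on $\mathcal E$. Put $\varepsilon=26\iota/m$ and $u=\sqrt{H\varepsilon}$. If $u>1$, the claim follows from $\mathrm{SubOpt}\le H$. So assume $u\le1$. Since $\varepsilon\ge1/N$, we then have $H\le N$ and $1/N\le u$. We use Lemmas C.1 and C.2 below.

**Step 1: a candidate with large gaps has a large value.** Let $U=\phi^\top\theta+\gamma p\in\mathcal U$ and $G=\mathbb E_*g_U$. Then

$$V_U(s)-\gamma p(s,\pi^*)=g_U(s,\pi^*)+\phi(s,\pi^*)^\top\theta,$$

which is nonnegative and has mean at most $G+1$. Lemma C.1 with $Y=0$ gives $\gamma\mathbb E_*|p-PV_U|\le7u+G/2$. By (2) and Lemma 4.1(b),

$$(1-\gamma)(\rho V_U-\rho V^*)=\mathbb E_*\big[g_U+(\phi^\top\theta-r)+\gamma(p-PV_U)\big]\ge G/2-\varepsilon_r-7u.\tag{5}$$

**Step 2: some policy has a small score.** Let $\bar\pi$ be the policy of Lemma C.2. Take any $U\in\mathcal U$ and $W\in\mathcal W(\bar\pi,U)$, with associated $q\in\mathcal K(W)$. Put $e=\gamma\mathbb E_*|q-PW|$ and $X=\gamma\mathbb E_*PW\ge0$.

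Applying (9) to $U$ and to $q$ gives $\mathbb E_*W(s)\le G+\tilde\gamma\,\mathbb E_*q+2N^{-2}$. By (2),

$$(1-\gamma)\rho W\le G+2u+e-\kappa X.\tag{6}$$

We bound $e-\kappa X$ in two ways.

First, $\mathbb VW\le H\,PW$ because $0\le W\le H$. Lemma 4.1(c) yields $e^2\le\varepsilon(1+HX+He)$, and hence

$$e\le\sqrt\varepsilon+u\sqrt X+u^2\le2u+\kappa X+\frac{u^2}{4\kappa}.$$

Second, since $q\ge0$ and $\tilde\gamma\le\gamma$,

$$\big(W(s)-\gamma q(s,\pi^*)\big)_+\le g_U(s,\bar\pi)+|q(s,\bar\pi)-q(s,\pi^*)|.$$

By (9), (10) and $H\le N$, the right side has mean at most $2+G+H\tau$. Lemma C.1 gives $e\le7u+G/2+u\sqrt{2H\tau}$.

Let $M=\min\{u^2/(4\kappa),\,u\sqrt{2H\tau}\}$. Substituting the two bounds into (6),

$$(1-\gamma)\rho W\le\tfrac32G+9u+M.$$

Subtracting three times (5) cancels $G$. Since $U$ and $W$ were arbitrary,

$$\mathrm{Score}(\bar\pi)+3\rho V^*\le H(3\varepsilon_r+30u+M).\tag{7}$$

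**Step 3: the score bounds the suboptimality.** Lemma 4.1 shows that $Q^*=\phi^\top\theta^*+\gamma PV^*\in\mathcal U$. Write $g=g_{Q^*}$. Telescoping gives $V^*(s)-V^{\hat\pi}(s)=\mathbb E_{\hat\pi}[\sum_t\gamma^tg(s_t,a_t)\mid s_0=s]$. Define

$$\hat W(s)=\mathbb E_{\hat\pi}\Big[\sum_{t\ge0}\tilde\gamma^tg(s_t,a_t)\,\Big|\,s_0=s\Big].$$

Then $0\le\hat W\le V^*-V^{\hat\pi}\le H$ and $\hat W(s)=g(s,\hat\pi)+\tilde\gamma P\hat W(s,\hat\pi)$. Thus $\hat W\in\mathcal V$, so $P\hat W\in\mathcal K(\hat W)$ and $\hat W\in\mathcal W(\hat\pi,Q^*)$. It follows that

$$\rho\hat W\le\mathrm{Score}(\hat\pi)+3\rho V^*\le\mathrm{Score}(\bar\pi)+3\rho V^*+1/N.\tag{8}$$

For $t<T_0$ we have $(1-\kappa)^t\ge1/2$, so $\gamma^t\le2\tilde\gamma^t$. The terms with $t\ge T_0$ contribute $\gamma^{T_0}\mathbb E_{\hat\pi}[(V^*-V^{\hat\pi})(s_{T_0})]\le H/N$ to the suboptimality. By (7) and (8),

$$\mathrm{SubOpt}(\hat\pi)\le2\rho\hat W+H/N\le H(6\varepsilon_r+63u+2M).$$

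Substituting $u^2=26H\iota/m$ and $1/\kappa=O(HL)$ proves the theorem. ∎

## C Additional Lemmas and Missing Proofs

**Lemma C.1 (Total variance).** Work on $\mathcal E$, with $\varepsilon=26\iota/m$ and $u=\sqrt{H\varepsilon}\le1$. Let $V\in\mathcal V$, $p\in\mathcal K(V)$ and $G,Y\ge0$. If $\mathbb E_*(V(s)-\gamma p(s,\pi^*))_+\le2+G+Y$, then

$$\gamma\,\mathbb E_*|p-PV|\le7u+G/2+u\sqrt{2Y}.$$

*Proof.* Let $e$ be the left side and $B=2+G+Y$. Identity (2) applied to $V^2$ gives $\gamma\mathbb E_*P(V^2)\le\mathbb E_*V(s)^2$. By Jensen's inequality over the action,

$$\gamma^2\mathbb E_*\mathbb VV\le\mathbb E_*\big[V(s)^2-(\gamma PV(s,\pi^*))^2\big]\le2H\,\mathbb E_*\big(V(s)-\gamma PV(s,\pi^*)\big)_+\le2H(B+e).$$

Lemma 4.1(c) now gives $e^2\le\varepsilon(1+2HB+3He)$. Therefore

$$e\le\sqrt\varepsilon+u\sqrt{2B}+3u^2\le4u+u\sqrt{2B}.$$

To finish, use $u\sqrt{2B}\le2u+u\sqrt{2G}+u\sqrt{2Y}$ and $u\sqrt{2G}\le u^2+G/2\le u+G/2$. ∎

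**Lemma C.2 (Feature matching).** There is $\bar\pi\in\Pi$ such that every $q\in\mathcal L$ satisfies

$$\big|\mathbb E_*[q(s,\bar\pi)-q(s,a)]\big|\le N^{-2},\tag{9}$$

$$\mathbb E_*|q(s,\bar\pi)-q(s,\pi^*)|\le H\tau+H/N.\tag{10}$$

*Proof.* Let $\zeta=1/(KN^2)$ and $\Psi(x)=-\mathbb E_*\log\pi_x(a|s)+\zeta\|x\|$. This function is convex, $\Psi(x)\ge\zeta\|x\|$, and $\Psi(0)=\log|\mathcal A|$. So it has a minimizer $\bar x$ with $\|\bar x\|\le\zeta^{-1}\log|\mathcal A|\le R$. Put $\bar\pi=\pi_{\bar x}$. The optimality condition gives $\|\mathbb E_*[\phi(s,\bar\pi)-\phi(s,a)]\|\le\zeta$, which proves (9).

Taking $q=Q^*$ in (9) gives $\mathbb E_*g_{Q^*}(s,\bar\pi)\le N^{-2}$. Draw $s$ from $\omega$ and an action from $\bar\pi(\cdot|s)$. By Markov's inequality, the gap of this action exceeds $1/N$ with probability at most $1/N$. If the gap is at most $1/N$ and $s$ is not a near tie, the action has the same feature vector as every optimal action at $s$. Since $0\le q\le H$, this proves (10). ∎

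**Proof of Lemma 4.1.** We first give four bounds for fixed parameters. Each holds with probability at least $1-\delta'$. Write $\ell=\log(1/\delta')$.

*(i) Least squares.* Theorem 1 of Abbasi-Yadkori et al. (2011) implies the following. If the $\phi_i$ are predictable with $\|\phi_i\|\le1$, and the $\xi_i$ are martingale differences with $|\xi_i|\le B$, then

$$\Big\|\sum_i\phi_i\xi_i\Big\|_{\Lambda^{-1}}^2\le B^2\big(2\ell+d\log(1+N)\big).$$

With $\xi_i=V(s_i')-PV(s_i,a_i)$, we have $\hat\mu V-\mu V=\Lambda^{-1}(\sum_i\phi_i\xi_i-\mu V)$. Hence

$$\|\hat\mu V-\mu V\|_\Lambda\le H\big(\sqrt{2\ell+d\log(1+N)}+\sqrt d\big).$$

The same bound without the factor $H$ holds for $\|\hat\theta-\theta^*\|_{\Lambda_0}$.

*(ii) Bets against the truth.* The variable $\exp S(f,V,PV)$ is a product of positive factors with conditional mean one. By Markov's inequality, $S(f,V,PV)\le\ell$.

*(iii) A bet against each candidate.* For $V\in\mathcal V$ and $p\in\mathcal L$, define

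$$z=PV-p,\qquad b=1+\mathbb VV+H|z|,\qquad f_{V,p}=\frac z{4b},\qquad h_{V,p}=\frac{z^2}b\in[0,1].$$

Choosing $p'=PV$ and $p''=P(V^2)/H$ shows that $f_{V,p}\in\mathcal F$. Given $(s,a)$, the variable $Z=V(s')-p(s,a)$ has mean $z$ and second moment $\mathbb VV+z^2\le b$. Also $|f_{V,p}Z|\le1/4$. Since $(1+t)^{-1}\le1-t+\frac43t^2$ for $|t|\le1/4$,

$$\mathbb E\big[(1+f_{V,p}Z)^{-1}\mid s,a\big]\le1-\frac{z^2}{4b}+\frac{z^2}{12b}\le e^{-h_{V,p}/6}.$$

Markov's inequality for the resulting supermartingale gives $\frac16\sum_ih_{V,p}(s_i,a_i)\le S(f_{V,p},V,p)+\ell$.

*(iv) From samples to their laws.* If $h$ takes values in $[0,1]$, then $\int e^{-h}d\nu_i\le\exp(-\frac12\int h\,d\nu_i)$. In the filtration generated by the state-action pairs, this gives

$$\sum_i\int h\,d\nu_i\le2\sum_ih(s_i,a_i)+2\ell .$$

We use this for $h=h_{V,p}$, summing over all $i$. We also use it for $h=\min\{1,(\phi^\top\theta-r)^2\}$ with $\|\theta\|\le\sqrt d$, summing over $I_0$.

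*Uniformity.* Each family above is indexed by a deterministic subset of a ball of radius $O(R)$ in dimension at most $6d$. Every quantity involved is Lipschitz in its parameters, with a constant polynomial in $d,H,N$. Indeed:

- $\|\pi_x(\cdot|s)-\pi_{x'}(\cdot|s)\|_1\le2\|x-x'\|$;
- maxima, clipping and $P$ are nonexpansive in the supremum norm, and $\mu$ is $\sqrt d$-Lipschitz;
- all denominators are at least one, and $I\preceq\Lambda\preceq(N+1)I$;
- all logarithms have arguments in $[3/4,5/4]$.

So each parameter set contains a net of log-cardinality $O(dL)$ such that rounding to the net changes each side of each inequality by at most one. Take a union bound over these nets, with $\ell=O(dL)$. For large enough $c_0$, we obtain an event $\mathcal E$ of probability at least $1-\delta$. On it, (a) holds, and (ii)–(iv) hold for all parameters with $\iota$ in place of $\ell$.

*Part (b).* We have $\|\theta-\theta^*\|_{\Lambda_0}^2\le4\iota$, so (3) gives the bound with $n_0$. By (iv) and density coverage, $m_0\mathbb E_*(\phi^\top\theta-r)^2\le10\iota$, which gives the bound with $m_0$.

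*Part (c).* By (ii), $PV\in\mathcal K(V)$. If $p\in\mathcal K(V)$, then (iii) gives $\sum_ih_{V,p}(s_i,a_i)\le12\iota$. By (iv) and density coverage, $m\,\mathbb E_*h_{V,p}\le26\iota$. The Cauchy–Schwarz inequality $(\mathbb E_*|z|)^2\le\mathbb E_*h_{V,p}\cdot\mathbb E_*b$ completes the proof. ∎

## D Construction of Hard Instances: Proof of Theorem 4.4

We use the self-loop chain of Azar et al. (2013) and a hypercube of actions as in Zhou et al. (2021). In part (a), the data are placed on actions whose transitions have constant variance, although the optimal action has transition variance $O(1/H)$. Feature coverage allows this, and density coverage does not.

### D.1 Common Ingredients

Instances are indexed by a uniformly random $\sigma\in\{\pm1\}^k$. State $0$ is absorbing and has zero reward. Labels are Bernoulli and independent of the transitions. The parameters are $\alpha=\frac1{25}\sqrt{k/(N_0C_0)}\le1/8$ and some $\beta\le1/(4H)\le1/8$.

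For $z\in[-1,1]$, consider a state with mean reward $1/2+\alpha z$ that loops with probability $\gamma+\beta z$ and otherwise moves to $0$. Its value is

$$F(z)=\frac{1/2+\alpha z}{1-\gamma^2-\gamma\beta z}.$$

The denominator lies in $[1/H,3/H]$. Differentiating gives $F'\ge\alpha H/3+\beta H^2/48$, so

$$F(1)-F(z)\ge(1-z)\big(\alpha H/3+\beta H^2/48\big).\tag{11}$$

Suppose that flipping any one coordinate of $\sigma$ changes the law of the data by at most $1/2$ in KL divergence. By Pinsker's inequality, the total variation distance is then at most $1/2$. As in Assouad's lemma, every statistic $t_l\in[-1,1]$ satisfies

$$\mathbb E[\sigma_lt_l]\le1/2.\tag{12}$$

We bound divergences by $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$.

### D.2 Feature Coverage

**The MDP.** Let $k=d-2$ and $\beta=\min\{1/(4H),\frac1{25}\sqrt{k/n}\}$. The states are $0$ and $1$, and the initial state is $1$. Actions are pairs $(y,v)$ of two kinds:

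- *regular actions*, with $y=1$ and $v\in\{\pm1/k\}^k\cup\{0\}$;
- *probes*, with $y=1/2$ and $v=\pm e_l$ for some $l\le k$.

Set

$$\phi(1,(y,v))=\tfrac1{\sqrt2}(y,1-y,v),\qquad\phi(0,\cdot)=\tfrac1{\sqrt2}(0,1,0),$$

$$\theta^*=\sqrt2\,(\tfrac12,0,\alpha\sigma),\qquad\mu(1)=\sqrt2\,(\gamma,0,\beta\sigma),\qquad\mu(0)=\sqrt2\,(1-\gamma,1,-\beta\sigma).$$

At state $1$, the mean reward is $y/2+\alpha\langle v,\sigma\rangle$ and the loop probability is $\gamma y+\beta\langle v,\sigma\rangle$. Both lie in $[0,1]$. Moreover $\|\phi\|\le1$, $\|\theta^*\|\le\sqrt d$, and $\|\mu(0)\|+\|\mu(1)\|\le\sqrt{10+d/8}\le\sqrt d$.

Replacing a probe by $(1,0)$ increases both the reward and the loop probability, for every $\sigma$. We may therefore assume that the learner uses only regular actions. Its value is then $F(k^{-1}\sum_l\sigma_lt_l)$, where $t_l=k\,\mathbb E_{\hat\pi(\cdot|1)}v_l\in[-1,1]$. The optimal action is $(1,\sigma/k)$, with value $F(1)$.

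**The data.** Let $M_j=\lceil N_jC_j/k\rceil$, so that $N_jC_j\le kM_j\le2N_jC_j$. At state $1$, dataset $j$ has $M_j$ samples of each probe and $2kM_j$ samples of the action $(1,0)$. Its remaining $N_j-4kM_j\ge2N_jC_j$ samples are at state $0$.

Cross terms between the first two coordinates and the rest cancel over opposite probes. Hence, for both states $s$,

$$\sum_{i\in I_j}\phi_i\phi_i^\top\succeq N_jC_j\,\mathrm{diag}(1,1,I_k/k)\succeq N_jC_j\,\phi(s,\pi^*)\phi(s,\pi^*)^\top .$$

The second inequality uses $(a+b)(a+b)^\top\preceq2aa^\top+2bb^\top$ and $\|\sigma/k\|^2=1/k$. So coverage holds from every initial state and at every time step.

**The bound.** Flipping $\sigma_l$ affects only the probes $\pm e_l$. Their Bernoulli parameters lie in $[1/8,5/8]$, so the divergence is at most

$$74(M_0+M_1)\beta^2+74M_0\alpha^2\le148\,(n\beta^2+n_0\alpha^2)/k<1/2.$$

By (11) and (12), the expected suboptimality, averaged over $\sigma$, is at least $\frac12(\alpha H/3+\beta H^2/48)$. This proves (a).

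### D.3 Density Coverage

**The MDP.** Let $k=\lfloor(d-1)/2\rfloor$ and $\beta=\min\{1/(4H),\frac1{25}\sqrt{k/(Hm)}\}$. The states are $0,1,\dots,k$, the actions are $\pm1$, and $\rho$ is uniform on $\{1,\dots,k\}$. At $(l,a)$ with $l\ge1$, the mean reward is $1/2+\alpha a\sigma_l$. The chain loops with probability $\gamma+\beta a\sigma_l$ and otherwise moves to $0$.

Use one coordinate vector as the feature of each of these $2k$ pairs, and one more for both actions at state $0$. This satisfies Definition 3.1. The action gap at each state $l\ge1$ is at least $2\alpha>1/N$, so $\tau=0$.

**The data.** Dataset $j$ is i.i.d. It puts mass $D_j/k$ on each pair $(l,a)$ with $l\ge1$, and the remaining mass $1-2D_j\ge D_j$ on $(0,+1)$. Take $\pi^*(0)=+1$. Since $\omega(l,\sigma_l)\le1/k$, the dataset has density coverage $D_j$.

**The bound.** In expectation, state $l$ receives $2m/k$ samples, of which $2m_0/k$ are labeled. Each loop probability $b$ satisfies $b(1-b)\ge9/(32H)$. Flipping $\sigma_l$ therefore costs a divergence of at most

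$$\frac{2m}k\cdot15H\beta^2+\frac{2m_0}k\cdot18\alpha^2<1/2.$$

The learner's value is $k^{-1}\sum_lF(\sigma_lt_l)$, where $t_l$ is its mean action at state $l$. By (11) and (12), the average suboptimality is again at least $\frac12(\alpha H/3+\beta H^2/48)$. This proves (b). ∎
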